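# On the local solvability of strongly subregular optimality systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Strong metric subregularity of an optimality mapping bounds the solutions of the perturbed optimality system, but does not provide them. In finite-dimensional programming they exist under the strict Mangasarian-Fromovitz condition and the second-order sufficient condition. We show that this remains true for finitely many inequalities in a Banach space. For a σ-finite measure μ, it is true for all quadratic programs coercive on the positive cone of $L^2(\mu)$ exactly when μ is purely atomic.

The main result concerns nonlinear optimal control problems with nonnegative controls and endpoint constraints. We assume the strict Mangasarian-Fromovitz condition, coercivity on the critical cone, and local quadratic growth of the Hamiltonian. All such problems with a given reference control, control multiplier and Legendre matrix are locally solvable if and only if the least eigenvalues of certain principal submatrices of the Legendre matrix stay away from zero. These eigenvalues may be negative. For data with Lipschitz second derivatives, the criterion also yields existence and local quadratic convergence of Newton iterates, without strict complementarity.

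**Keywords:** mathematical programming, optimal control, metric subregularity, complementarity problem, Newton's method

## 1. Introduction

Let $X$ and $Y$ be Banach spaces, and let $E$ be $\mathbb R^k$ or $L^2(\mu)$ with the pointwise order. Given mappings $f_0:X\to\mathbb R$, $g:X\to Y$ and $f:X\to E$ of class $C^2$, we study the problem

$$\min f_0(x)\quad\text{subject to}\quad g(x)=0,\quad f(x)\le 0. \tag{1}$$

Its Karush-Kuhn-Tucker (KKT) points are the zeros of the *optimality mapping*

$$F(x,y^*,\alpha)=\big(f_0'(x)+f'(x)^*\alpha+g'(x)^*y^*,\ \ g(x),\ \ f(x)-N_{E_+}(\alpha)\big), \tag{2}$$

where $N$ denotes the normal cone. Stability of a KKT point involves two different properties.

**Definition 1** *Let $F:S\rightrightarrows Z$ act between normed spaces, and let $0\in F(\hat s)$. We call $F$* strongly metrically subregular (SMSr) *at $\hat s$ if there are $\delta,\kappa>0$ such that*

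$$z\in F(s),\quad \|s-\hat s\|\le\delta\quad\Longrightarrow\quad\|s-\hat s\|\le\kappa\|z\|. \tag{3}$$

*We call $F$* locally solvable *at $\hat s$ if the image of every neighborhood of $\hat s$ is a neighborhood of zero.*

In finite dimensions, both properties follow from the strict Mangasarian-Fromovitz condition and positivity of the second variation on the critical cone (Dontchev and Rockafellar, 1998, Theorem 2.6; see also Robinson, 1982). Bonnans (1994) proved quadratic convergence of Newton's method under these conditions. Ding, Sun and Zhang (2017) studied the two properties in conic programming under the name of robust isolated calmness.

Osmolovskii and Veliov (2021) proved (3) for finitely many inequalities in a Banach space. They pointed out that the finite-dimensional theory also gives non-emptiness of $F^{-1}$, and they named nonlinear optimal control as their goal. Estimates for control-constrained problems followed in Osmolovskii and Veliov (2023, 2024); see the survey by Jork, Osmolovskii and Veliov (2024). These estimates apply to perturbed solutions when such solutions exist. Existence is usually derived from stronger coercivity conditions, which also give uniqueness, as in Dontchev and Hager (1993).

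We ask whether the weaker conditions already imply existence. Section 3 shows that they do for finitely many inequalities. For a continuum of inequalities they do not, even if the cost is quadratic and the only constraint is $u\ge0$ in $L^2(0,1)$. Existence theorems for copositive complementarity problems, such as those of Gowda and Seidman (1990), use weak continuity hypotheses. The example shows that symmetry and coercivity on the cone cannot replace them.

Sections 4 and 5 treat optimal control problems with nonnegative controls and endpoint constraints, under Assumptions 1–3 below. Theorem 3 gives the exact condition on the reference control, its multiplier and the Legendre matrix under which all such problems are locally solvable. For example, let the reference control and its multiplier vanish, and let the Legendre matrix be

$$R=\begin{pmatrix}1&r\\ r&1\end{pmatrix},\qquad r>-1. \tag{4}$$

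Then solvability is guaranteed if and only if $r\ne1$. For $r>1$ the perturbed problems need not attain their infimum near the reference point, so the proof uses a fixed point argument in place of minimization.

Section 6 deals with generic problems and with Newton's method. Quadratic convergence results in optimal control typically assume coercivity on a subspace (Dontchev, Hager, Poore and Yang, 1995), or coercivity on the critical cone together with strict complementarity (Casas and Mateos, 2025, in a framework that covers partial differential equations). Theorem 6, for ordinary differential equations, needs neither subspace coercivity nor strict complementarity.

## 2. Preliminaries

Throughout, $U=\mathbb R^m_+$, the *support* of $u\in U$ is $\{i:u_i>0\}$, and $C$ denotes constants that may change from line to line. A subset of $L^1=L^1([0,1];\mathbb R^m)$ is *decomposable* if, together with $u$ and $v$, it contains $1_Gu+(1-1_G)v$ for every measurable $G$.

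**Theorem 1 (Bressan and Colombo, 1988)** *A lower semicontinuous mapping from a separable metric space to the nonempty closed decomposable subsets of $L^1$ has a continuous selection.*

Lower semicontinuous parts of solution mappings were used for implicit differential equations by Ricceri (1982) and by Bielawski and Górniewicz (1989). The next lemma adapts this idea.

**Lemma 1** *Let $\Theta$ be a separable metric space. Let $h(t,\theta,u)$ be measurable in $t\in[0,1]$, with $h$ and $h_u$ continuous in $(\theta,u)\in\Theta\times\mathbb R^m$. Let $\hat u\in L^\infty$ take values in $U$, let $\varrho>0$, and suppose that for a.e. $t$ and all $\theta$*

$$\langle h_u(t,\theta,u),u-\hat u(t)\rangle>0\quad\text{if } u\in U,\ |u-\hat u(t)|=\varrho. \tag{5}$$

*(a) For every $\varepsilon>0$ there is a continuous mapping $\theta\mapsto u_\theta\in L^1$ such that, almost everywhere,*

$$u_\theta\in U,\qquad |u_\theta-\hat u|\le\varrho,\qquad \operatorname{dist}\big(0,h_u(t,\theta,u_\theta)+N_U(u_\theta)\big)\le\varepsilon. \tag{6}$$

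*(b) Suppose that, for a.e. $t$ and all $\theta$, every local minimizer of $h(t,\theta,\cdot)$ on $B(t):=\{u\in U:|u-\hat u(t)|<\varrho\}$ is strict. Then (a) also holds with $\varepsilon=0$.*

PROOF By (5), the minimum of $h(t,\theta,\cdot)$ over the closure of $B(t)$ is attained in $B(t)$. In case (b), let $M(t,\theta)$ be the set of local minimizers in $B(t)$. In case (a), let it be the set of rational points of $B(t)$ at which the distance in (6) is less than $\varepsilon$. This set is nonempty too, because $N_U$ is constant on the points with a given support, and rational points are dense among them.

For open $O\subset\mathbb R^m$, the condition $M(t,\theta)\cap O\ne\emptyset$ is measurable in $t$ and open in $\theta$. This is clear in case (a). In case (b), the condition says that some closed ball $V\subset O\cap\{u:|u-\hat u(t)|<\varrho\}$ with rational center and radius satisfies $\min_{V\cap U}h<\min_{\partial V\cap U}h$.

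Hence the measurable selections of $\operatorname{cl}M(\cdot,\theta)$ form a nonempty closed decomposable set $\mathcal M(\theta)$. If $u\in\mathcal M(\theta)$ and $\theta_j\to\theta$, dominated convergence gives

$$\operatorname{dist}(u,\mathcal M(\theta_j))=\int_0^1\operatorname{dist}(u(t),M(t,\theta_j))\,dt\to0 .$$

Theorem 1 provides a continuous selection. It satisfies (6), since $N_U$ has a closed graph. □

A non-strict local minimizer is a limit of other local minimizers with the same value. Thus the hypothesis in (b) holds whenever there are only finitely many local minimizers.

We use the Leray-Schauder principle in the following form. If a compact mapping on a closed ball of a Banach space is joined to the constant mapping onto the center by a compact homotopy without fixed points on the boundary, then it has a fixed point.

**Lemma 2** *There is a smooth function $\psi(\tau,y)$ on $\mathbb R\times(0,\infty)$ with $|\psi|\le\sqrt2$, each of whose derivatives is bounded by a polynomial in $1/y$, such that*

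$$\Psi(\tau,y):=\int_0^\tau\big(\psi(s,y),\ \psi(s,y)^2-\tfrac12\big)\,ds$$

*satisfies $|\Psi|\le Cy$ and $|\Psi_y|\le C$.*

PROOF Choose $\chi\in C_c^\infty((1/2,2))$ such that the functions $\chi_j(y)=\chi(2^jy)$, $j\in\mathbb Z$, satisfy $\sum\chi_j^2=1$. Set $\psi=\sum\chi_j(y)\cos(2^j\tau)$. At most two consecutive terms are nonzero, and

$$\psi^2-\tfrac12=\tfrac12\sum\chi_j^2\cos(2^{j+1}\tau)+\sum\chi_j\chi_{j+1}\big(\cos(2^j\tau)+\cos(3\cdot2^j\tau)\big).$$

All frequencies that occur are comparable with $1/y$, and $|\chi_j'|\le C/y$. Integration in $\tau$ gives the bounds. □

## 3. Finitely and infinitely many inequalities

First let $E=\mathbb R^k$, and let $\hat s=(\hat x,\hat y^*,\hat\alpha)$ be a KKT point of (1). Denote by $I$ the set of active indices, put $I_0=\{i\in I:\hat\alpha_i=0\}$, and let $\mathcal L_{xx}$ be the Hessian of the Lagrangian at $\hat s$. The hypotheses of Osmolovskii and Veliov (2021) are:

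(i) $g'(\hat x)X=Y$, and the equation $\sum_{i\in I}\beta_if_i'(\hat x)+g'(\hat x)^*y^*=0$ has no nonzero solution with $\beta_i\ge0$ for $i\in I_0$.

(ii) There is $c>0$ such that $\langle\mathcal L_{xx}d,d\rangle\ge c\|d\|^2$ whenever $g'(\hat x)d=0$, $f_i'(\hat x)d\le0$ for $i\in I_0$, and $f_i'(\hat x)d=0$ for $i\in I\setminus I_0$.

By their Theorem 3, $f_0$ then grows quadratically on the feasible set near $\hat x$. By their Theorem 4, the estimate in (3) holds for small $z$ and for $x$ near $\hat x$, with no restriction on the multipliers. Existence can be deduced from these two facts.

**Proposition 1** *Under (i) and (ii), the mapping (2) is locally solvable at $\hat s$.*

PROOF For small $z=(\zeta,\eta,\xi)\neq0$, minimize $f_0-\zeta$ subject to $g=\eta$ and $f\le\xi$ in a fixed small closed ball around $\hat x$. By the stability theorem of Robinson (1976), some point feasible for this problem lies within $C\|z\|$ of $\hat x$. By the same theorem, each of its feasible points lies within $C\|z\|$ of the unperturbed feasible set. Quadratic growth therefore keeps minimizing sequences away from the boundary of the ball.

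Ekeland's principle gives a minimizing sequence $x_j$ such that $x_j$ minimizes $f_0-\zeta+\|\cdot-x_j\|/j$ under the same constraints. The Mangasarian-Fromovitz condition holds at $x_j$. Hence there are multipliers with

$$(\zeta_j,\eta,\xi)\in F(s_j),\qquad s_j=(x_j,y_j^*,\alpha_j),\qquad\|\zeta_j-\zeta\|\le1/j .$$

For large $j$ we get $\|s_j-\hat s\|\le2\kappa\|z\|$. Pass to a subsequence along which $\alpha_j$ and $f(x_j)$ converge in $\mathbb R^k$.

Put $d=x_j-x_l$ and $d^*=y_j^*-y_l^*$. Below, $\omega\to0$ as $z\to0$, while $o(1)$ refers to $j,l\to\infty$. The operator $G=(g'(\hat x),f_I'(\hat x))$ has closed range, and $\|Gd\|\le\omega\|d\|+o(1)$. Thus $d=d_0+d_1$ with $Gd_0=0$ and $\|d_1\|\le C\omega\|d\|+o(1)$. Subtracting the stationarity equations gives

$$\|\mathcal L_{xx}d+g'(\hat x)^*d^*\|\le\omega(\|d\|+\|d^*\|)+o(1).$$

Surjectivity of $g'(\hat x)$ implies $\|d^*\|\le C\|d\|+o(1)$. Applying the functional on the left to $d_0$ and using (ii), we obtain $\|d_0\|\le C\omega\|d\|+o(1)$. For small $z$, the sequence $s_j$ is therefore Cauchy. Its limit lies in $F^{-1}(z)$. □

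Now let $\mu$ be σ-finite, and let $Q$ be a bounded self-adjoint operator on $L^2(\mu)$ such that, for some $c>0$,

$$\langle Qu,u\rangle\ge c\|u\|^2\quad\text{for all }u\ge0. \tag{7}$$

Consider the minimization of $\frac12\langle Qu,u\rangle$ subject to $-u\le0$. The constraint has a surjective derivative, and (7) is the second-order sufficient condition at zero. The mapping (2) is SMSr there. Indeed, if $(\zeta,\xi)\in F(u,\alpha)$, then $\alpha=Qu-\zeta$, and $v=u+\xi\ge0$ satisfies $\langle Qv,v\rangle=\langle\zeta+Q\xi,v\rangle$.

By this shift and by homogeneity, local solvability means that the problem

$$u\ge0,\qquad Qu-\zeta\ge0,\qquad\langle Qu-\zeta,u\rangle=0 \tag{8}$$

has a solution for every $\zeta$.

**Theorem 2** *Let $\mu$ be σ-finite. Problem (8) has a solution for every bounded self-adjoint $Q$ satisfying (7) and every $\zeta\in L^2(\mu)$ if and only if $\mu$ is purely atomic.*

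The obstruction in the proof is Tsirelson's equation in discrete time (see Yor, 1992). Hellman (2014) used a similar failure of measurability for games. Fearnley, Goldberg, Hollender and Savani (2024) encoded finite circuits in KKT points of quadratic programs.

PROOF In the atomic case, identify $L^2(\mu)$ with $\ell^2$ or a Euclidean space. Minimize $\frac12\langle Qu,u\rangle-\langle\zeta,u\rangle$ over the nonnegative vectors supported on the first $N$ coordinates. The minimizers have norm at most $\|\zeta\|/c$. A weak limit point satisfies the complementarity conditions in each coordinate, and so solves (8).

For the converse, let $r_1,r_2,\dots$ be independent symmetric signs, and let $\mathcal H_n$ be the space of square integrable functions of $(r_n,r_{n+1},\dots)$. Let $\mathcal H$ consist of the sequences

$$u=(u_n)_{n\ge1},\qquad u_n=(a_n,b_n,c_n,d_n)\in\mathcal H_n^4,\qquad\|u\|^2=\sum2^{-n}\,\mathbb E|u_n|^2<\infty .$$

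This Hilbert lattice is isometrically isomorphic to $L^2(0,1)$. Define

$$\Gamma(a,b,v)=(a-b-v)^2+2ab=(a-v)^2+(b+v)^2-v^2 .$$

With $v^\pm=\max\{\pm v,0\}$, we have

$$\Gamma(a,b,v)\ge(a-v^+)^2+(b-v^-)^2\quad\text{for }a,b\ge0. \tag{9}$$

For $e\in\{0,1\}$, put $w_n=a_n-c_n-e$, $v_n=4r_nw_{n+1}$, and

$$\Phi_e(u)=\sum_{n\ge1}2^{-n}\,\mathbb E\big[\Gamma(a_n,b_n,v_n-e)+\Gamma(c_n,d_n,v_n-3e)\big].$$

Then $\Phi_0(u)=\frac12\langle Qu,u\rangle$ for a bounded self-adjoint $Q$, and $\Phi_1=\Phi_0-\langle\zeta,\cdot\rangle+\text{const}$ for some $\zeta\in\mathcal H$.

To verify (7), take $e=0$ and $u\ge0$. By (9), $u$ is within $\sqrt{\Phi_0(u)}$ of the sequence $(v_n^+,v_n^-,v_n^+,v_n^-)$. Hence $\sum2^{-n}\mathbb Ew_n^2\le2\Phi_0(u)$, and so $\sum2^{-n}\mathbb Ev_n^2\le64\Phi_0(u)$. It follows that $\|u\|\le(1+\sqrt{128})\sqrt{\Phi_0(u)}$.

Now take $e=1$ and suppose that $u$ solves (8), that is, $u$ is stationary for $\Phi_1$ on the positive cone. We claim that for all $n$

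$$(a_n,b_n,c_n,d_n)=\big((v_n-1)^+,(v_n-1)^-,(v_n-3)^+,(v_n-3)^-\big). \tag{10}$$

The block $u_n$ occurs only in the $n$-th summand and, if $n>1$, in $v_{n-1}$. If (10) holds for $n-1$, then $\partial_v\Gamma=-2(a-b-v)$ vanishes in both terms of the preceding summand. Thus $u_n$ is stationary for the $n$-th summand alone, and the second formula for $\Gamma$ gives (10). The claim follows by induction.

By (10), $w_n$ is the projection of $4r_nw_{n+1}-2$ onto $[-1,1]$. In particular, $w_n=r_nw_{n+1}$ if $|w_{n+1}|=1$, and $w_n=-1$ if $r_nw_{n+1}\le0$. Since $r_n$ is independent of $w_{n+1}$,

$$\mathbb P(|w_n|\ne1)\le\tfrac12\,\mathbb P(|w_{n+1}|\ne1).$$

All these probabilities therefore vanish, and $w_1=r_1\cdots r_nw_{n+1}$. Consequently $\mathbb E[w_1\mid r_1,\dots,r_{n-1}]=0$ for every $n$. Martingale convergence gives $w_1=0$, which contradicts $|w_1|=1$.

Finally, if $\mu$ is not purely atomic, $L^2(\mu)$ contains $\mathcal H$ as a closed sublattice. The orthogonal projection $P$ onto it is positive, being a restriction followed by a conditional expectation. The operator $QP+\mathrm{Id}-P$ satisfies (7). A solution of (8) for this operator would satisfy $u=(Pu-QPu+\zeta)^+\in\mathcal H$, and so would solve the problem just shown to be unsolvable. □

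## 4. Statement of the optimal control problem

With $x(t)\in\mathbb R^n$ and $q=(x(0),x(1))$, consider the problem

$$\min\ \varphi_0(q)+\int_0^1L(t,x,u)\,dt, \tag{11}$$

$$\dot x=f(t,x,u),\quad u(t)\in U,\quad\varphi_j(q)\le0\ \ (1\le j\le k_1),\quad\varphi_j(q)=0\ \ (k_1<j\le k). \tag{12}$$

The functions $\varphi_j$ are of class $C^2$. The functions $f$ and $L$ are measurable in $t$ and of class $C^2$ in $(x,u)$. On bounded sets, they and their derivatives up to order two are bounded, and continuous in $(x,u)$ uniformly in $t$. Free control components and constant two-sided bounds reduce locally to this form by $t$-dependent shifts and reflections.

Put $\varphi=(\varphi_1,\dots,\varphi_k)$ and

$$H=L+\langle p,f\rangle,\qquad l(q,\alpha)=\varphi_0(q)+\langle\alpha,\varphi(q)\rangle,\qquad A=\mathbb R^{k_1}_+\times\mathbb R^{k-k_1}.$$

For $s=(x,p,u,\alpha)\in W^{1,\infty}\times W^{1,\infty}\times L^\infty\times\mathbb R^k$, the optimality mapping is

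$$F(s)=\big(\dot x-H_p,\ \ \dot p+H_x,\ \ H_u+N_U(u),\ \ l_q+(p(0),-p(1)),\ \ l_\alpha-N_A(\alpha)\big). \tag{13}$$

It takes values in $(L^\infty)^3\times\mathbb R^{2n}\times\mathbb R^k$, with $N_U$ understood pointwise. In both spaces we use the maximum of the supremum norms of the components. Estimates for $\dot x$ and $\dot p$ then follow from the differential equations.

Fix $\hat s$ with $0\in F(\hat s)$. In this section, derivatives without arguments are taken along $\hat s$. We call

$$\hat u(t),\qquad\hat\lambda(t):=H_u,\qquad R(t):=H_{uu}$$

the *Legendre data*. They are bounded and measurable, $R$ is symmetric, and

$$\hat u\ge0,\qquad\hat\lambda\ge0,\qquad\langle\hat\lambda(t),\hat u(t)\rangle=0. \tag{14}$$

Define the cone

$$K(t)=\{v\in\mathbb R^m:\ v_i\ge0\text{ if }\hat u_i(t)=0,\quad v_i=0\text{ if }\hat\lambda_i(t)>0\}.$$

Let $D$ consist of the vectors $y\in\mathbb R^k$ with $y_j\le0$ if $\varphi_j(\hat q)=0$, and $y_j=0$ if $\hat\alpha_j>0$ or $j>k_1$. We write $K(t)^*$ for the dual cone (nonnegative pairing) and $D^\circ$ for the polar cone (nonpositive pairing).

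Let $W$ be the cone of pairs $(x,v)\in W^{1,2}\times L^2$ with $\dot x=f_xx+f_uv$ and $v(t)\in K(t)$ a.e. The *critical cone* and the second variation are

$$K=\{(x,v)\in W:\varphi'q\in D\},$$

$$\Omega(x,v)=\langle l_{qq}q,q\rangle+\int_0^1\big(\langle H_{xx}x,x\rangle+2\langle H_{ux}x,v\rangle+\langle Rv,v\rangle\big)\,dt .$$

**Assumption 1** *If $\beta\in D^\circ$, $-\dot p=f_x^\top p$, $(-p(0),p(1))=\varphi'^{\top}\beta$, and $f_u^\top p\in K(t)^*$ a.e., then $\beta=0$.*

**Assumption 2** *There is $c>0$ such that $\Omega(x,v)\ge c(|x(0)|^2+\|v\|_2^2)$ on $K$.*

**Assumption 3** *There are $c_0,\delta_0>0$ such that, for a.e. $t$,*

$$\langle\hat\lambda(t),v\rangle+\langle R(t)v,v\rangle\ge c_0|v|^2\quad\text{if }\hat u(t)+v\in U,\ |v|\le\delta_0 .$$

Assumption 1 is the strict Mangasarian-Fromovitz condition. Assumption 3 is equivalent to uniform local quadratic growth of the Hamiltonian on $U$. Sufficient optimality conditions of the type of Assumptions 2 and 3 are discussed in Osmolovskii and Veliov (2024), Section 4. The next proposition is an $L^\infty$ counterpart of the known subregularity estimates. We include its proof, which is used again in Section 5.

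**Proposition 2** *Under Assumptions 1–3, the mapping (13) is SMSr at $\hat s$.*

PROOF First, the convex cone $\{\varphi'q-y:(x,v)\in W,\ y\in D\}$ is all of $\mathbb R^k$. Otherwise some $\beta\ne0$ is nonnegative on it, and then $\beta\in D^\circ$. Let $-\dot p=f_x^\top p$ and $p(1)=\varphi_{x(1)}^\top\beta$. On $W$ we have

$$0\le\langle\beta,\varphi'q\rangle=\langle\varphi_{x(0)}^\top\beta+p(0),x(0)\rangle+\int_0^1\langle f_u^\top p,v\rangle\,dt,$$

contrary to Assumption 1. Representing the coordinate vectors and their negatives as elements of this cone, we obtain the Hoffman-type bound

$$\operatorname{dist}((x,v),K)\le C\operatorname{dist}(\varphi'q,D)\quad\text{for }(x,v)\in W. \tag{15}$$

Suppose that (3) fails. Then there are $s_\nu\to\hat s$ and $z_\nu\in F(s_\nu)$ with $d_\nu=\|s_\nu-\hat s\|>0$ and $\|z_\nu\|=o(d_\nu)$. Let $-\lambda_\nu\in N_U(u_\nu)$ and $n_\nu\in N_A(\alpha_\nu)$ be the normal vectors in this inclusion. Omitting the index $\nu$ on the left, put

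$$(x,p,v,\beta)=\frac{s_\nu-\hat s}{d_\nu},\qquad\eta=\frac{\lambda_\nu-\hat\lambda}{d_\nu},\qquad y=\frac{n_\nu-\varphi(\hat q)}{d_\nu}.$$

Up to errors that tend to zero uniformly,

$$\begin{gathered}\dot x=f_xx+f_uv,\qquad-\dot p=f_x^\top p+H_{xx}x+H_{xu}v,\qquad\eta=f_u^\top p+H_{ux}x+Rv,\\(-p(0),p(1))=l_{qq}q+\varphi'^\top\beta,\qquad y=\varphi'q .\end{gathered} \tag{16}$$

For large $\nu$, complementarity gives $y\in D$, $\beta\in D^\circ$, $\langle\beta,y\rangle=0$, and

$$\langle\eta,v\rangle\le-\langle\hat\lambda,v\rangle/d_\nu\le0 .$$

Assumption 3, applied to $d_\nu v$, now yields $c_0|v|^2\le\langle Rv-\eta,v\rangle$. Hence

$$\|v\|_\infty\le C(\|x\|_\infty+\|p\|_\infty)+o(1). \tag{17}$$

Integrating the derivative of $\langle p,x\rangle$ and using (16), we find

$$\Omega(x,v)=\int_0^1\langle\eta,v\rangle\,dt-\langle\beta,\varphi'q\rangle+o(1)\le o(1). \tag{18}$$

We have $v_i\ge0$ where $\hat u_i=0$, and $v_i=0$ where $\hat\lambda_i>Cd_\nu$. The measure of $\{0<\hat\lambda_i\le Cd_\nu\}$ tends to zero. Thus the distance in $W^{1,2}\times L^2$ from $(x,v)$ to $W$ tends to zero. By (15), so does the distance to $K$. Assumption 2 and (18) imply $\|x\|_\infty+\|v\|_2\to0$.

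Along a subsequence, $p\to\bar p$ uniformly, $\beta\to\bar\beta\in D^\circ$, and $\eta\to f_u^\top\bar p$ a.e. If $\hat u_i(t)>0$, then eventually $\eta_i(t)=0$. If $\hat\lambda_i(t)=0$, then $\eta_i(t)\ge0$. Hence $f_u^\top\bar p\in K(t)^*$, and Assumption 1 gives $\bar\beta=0$ and $\bar p=0$. By (17), $\|(x,p,v,\beta)\|\to0$, although this norm equals one. □

## 5. Local solvability

For nonempty $J\subset\{1,\dots,m\}$, let $\mu_J(t)$ be the least eigenvalue of the principal submatrix $R_{JJ}(t)$. For $\Delta>0$, let $\mathcal J_\Delta(t)$ be the family of nonempty sets $J$ such that

$$\hat\lambda_i(t)\le\Delta\ \text{ for }i\in J,\qquad\hat u_i(t)\le\Delta\ \text{ for }i\notin J .$$

The criterion is the following:

$$\text{there is }\Delta>0\text{ such that }\ |\mu_J(t)|\ge\Delta\ \text{ for a.e. }t\text{ and all }J\in\mathcal J_\Delta(t). \tag{E}$$

**Theorem 3** *Let $(\hat u,\hat\lambda,R)$ be bounded and measurable, with $R$ symmetric, and let (14) and Assumption 3 hold. The following statements are equivalent.*

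*(a) Condition (E) holds.*

*(b) For every problem (11)–(12), and every solution $\hat s$ of its optimality system that has these Legendre data and satisfies Assumptions 1 and 2, the mapping $F$ is locally solvable at $\hat s$.*

*If (E) fails, a counterexample to (b) can be chosen with four state variables, a fixed initial state, a free terminal state, and data of class $C^\infty$ in $(x,u)$. Only the initial state has to be perturbed. For constant Legendre data, the counterexample is of class $C^\infty$ in all variables.*

**Remark 1** For continuous Legendre data, compactness shows that (E) is equivalent to $\mu_J(t)\ne0$ for all $t$ and all nonempty $J$ with

$$\{i:\hat u_i(t)>0\}\subset J\subset\{i:\hat\lambda_i(t)=0\}.$$

For the matrix (4), this means $r\neq1$. Condition (E) is weaker than uniform positive definiteness of the same submatrices, and it does not ensure that the perturbed infimum is attained. For instance, take $r=2$, $\dot x=u_1-u_2$, $x(0)=0$, and the running cost

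$$x^2+\tfrac12\langle Ru,u\rangle-\varepsilon(u_1+u_2)=x^2+\tfrac12(u_1+u_2-\varepsilon)^2+u_1u_2-\tfrac12\varepsilon^2 .$$

For $\varepsilon>0$, fast switching between $(\varepsilon,0)$ and $(0,\varepsilon)$ approaches the infimum $-\varepsilon^2/2$, and no control attains it.

We derive the sufficiency of (E) from a result on more general perturbations. Let $\tilde H(t,x,p,u)$ be measurable in $t$ and of class $C^1$ in the other variables, and let $\tilde l(q,\alpha)$ be of class $C^1$. We call $(\tilde H,\tilde l)$ a *$(\varrho,\varepsilon)$-perturbation* if

$$|\nabla_{x,p,u}(\tilde H-H)|\le\varepsilon,\qquad|\nabla(\tilde l-l)|\le\varepsilon$$

whenever each of the arguments $x,p,u,x(0),x(1),\alpha$ is within $\varrho$ of its reference value. Let $\tilde F$ be the mapping (13) formed with $(\tilde H,\tilde l)$. The inclusion $z\in F(s)$ takes the form $0\in\tilde F(s)$ when suitable linear terms are added to $H$ and $l$. In that case one may take $\varepsilon=2\|z\|$ and any $\varrho$.

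**Theorem 4** *Let Assumptions 1–3 hold. There are $\varrho_0,\gamma,\kappa>0$ such that every $(\varrho,\varepsilon)$-perturbation with $0<\varrho\le\varrho_0$ and $\varepsilon\le\gamma\varrho$ has the following properties.*

*(a) The infimum of $\operatorname{dist}(0,\tilde F(s))$ over $\|s-\hat s\|\le\varrho$ is zero.*

*(b) Suppose that, for a.e. $t$ and all $x,p$ within $\varrho$ of $\hat x(t),\hat p(t)$, every local minimizer of $\tilde H(t,x,p,\cdot)$ on $\{u\in U:|u-\hat u(t)|<\varrho\}$ is strict. Then $0\in\tilde F(s)$ has a solution with $\|s-\hat s\|\le\kappa\varepsilon$.*

PROOF *Step 1: a path of subregular systems.* For $a=(a_1,a_2)\in\mathbb R^2_+$, let $F^a$ be formed with

$$H^a=H+\tfrac{a_1}2|u-\hat u(t)|^2,\qquad l^a=l+\tfrac{a_1}2|x(0)-\hat x(0)|^2-\tfrac{a_2}2|\alpha-\hat\alpha|^2 .$$

Then $0\in F^a(\hat s)$. Let $\Lambda$ be the polygonal path from $(0,0)$ through $(b,0)$ to $(b,b)$. We choose $b$ so large that

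$$\Omega^b:=\Omega+b(|x(0)|^2+\|v\|_2^2)$$

is coercive on all solutions of $\dot x=f_xx+f_uv$. We also require $b>C_2$, where $C_2$ is the constant in Step 3, which does not depend on $b$.

On the first segment, $F^a$ is the optimality mapping of a problem satisfying Assumptions 1–3, so it is SMSr. For $a=(b,a_2)$ with $a_2>0$, repeat the proof of Proposition 2. The last equation in (16) becomes $y=\varphi'q-a_2\beta$, and (18) becomes

$$\Omega^b(x,v)+a_2|\beta|^2\le o(1).$$

Hence $\|x\|_\infty+\|v\|_2+|\beta|\to0$. The adjoint equation gives $p\to0$, and (17) gives the same contradiction as before.

The sets $F^a(s)$ and $F^{a'}(s)$ differ by a translation of norm at most $|a-a'|\,\|s-\hat s\|$. Since $\Lambda$ is compact, (3) holds for all $F^a$, $a\in\Lambda$, with common constants $\delta$ and $\kappa$.

*Step 2: selection of the control.* By Assumption 3 and Taylor's formula, there are $\varrho_0\le\min\{1,\delta\}$ and $C_1$, the latter independent of $b$, such that

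$$\langle H^a_u(t,x,p,u),u-\hat u\rangle\ge(c_0/2+a_1)|u-\hat u|^2-C_1r|u-\hat u| \tag{19}$$

whenever $u\in U$, $|u-\hat u|\le\varrho_0$, and $|x-\hat x|,|p-\hat p|\le r\le\varrho_0$. Set

$$\gamma_1=\min\Big\{1,\frac{c_0}{4(C_1+1)}\Big\},\qquad\gamma=\frac{\gamma_1}{1+2\kappa},\qquad r=\gamma_1\varrho .$$

Then $\varepsilon\le\gamma\varrho\le r\le\varrho$ and $2\kappa\gamma\varrho<r$.

Let $\Theta$ be the closed ball of radius $r$ around $\hat\theta=(\hat x,\hat p,\hat\alpha)$ in $C([0,1];\mathbb R^n)^2\times\mathbb R^k$. By (19), both $H^a$ and $\tilde H$, evaluated along $\theta=(x,p,\alpha)\in\Theta$, satisfy (5).

Lemma 1(a), with parameter space $\Theta\times\Lambda$, gives a continuous selection $u^a_\theta$ that satisfies (6) for $H^a$ with tolerance $\gamma\varrho$. Lemma 1 also gives a selection $\tilde u_\theta$ for $\tilde H$ with tolerance $\varepsilon'$. For assertion (a), $\varepsilon'\in(0,\gamma\varrho]$ is arbitrary. For assertion (b), we take $\varepsilon'=0$.

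*Step 3: the homotopy.* Given data $(H',l')$ and a control $u$, send $\theta=(x,p,\alpha)$ to the triple

$$\Big(x(0)-\frac{p(0)+l'_{x(0)}}b+\int_0^tH'_p,\qquad l'_{x(1)}+\int_t^1H'_x,\qquad\Pi_A\big(\alpha+l'_\alpha/b\big)\Big), \tag{20}$$

where $\Pi_A$ is the projection onto $A$. Fixed points satisfy all relations of the corresponding optimality system except the one for $u$.

In what follows, the control is bounded and depends continuously, in $L^1$, on $\theta$ and on the homotopy parameter. Thus (20) is continuous, and it is compact by the Arzelà-Ascoli theorem. Let $\tilde T$ be the mapping obtained from $(\tilde H,\tilde l)$ and $\tilde u_\theta$. We deform it in three stages.

First, for $\tau\in[0,1]$, use the data $(1-\tau)(\tilde H,\tilde l)+\tau(H,l)$ and the control equal to $u^0_\theta$ on $[0,\tau)$ and to $\tilde u_\theta$ on $[\tau,1]$. A fixed point gives $s$ with $\|s-\hat s\|\le\varrho$ and $\operatorname{dist}(0,F(s))\le2\gamma\varrho$. By Step 1, $\|\theta-\hat\theta\|\le2\kappa\gamma\varrho<r$.

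Second, let $a$ run along $\Lambda$, with data $(H^a,l^a)$ and control $u^a_\theta$. The same estimate, now for $F^a$, excludes fixed points on $\partial\Theta$. Denote the final mapping, at $a=(b,b)$, by $T$.

Third, use $\hat\theta+\tau(T(\theta)-\hat\theta)$, with $\tau$ decreasing from $1$ to $0$. Suppose that $\theta\in\partial\Theta$ is a fixed point. From (6) and (19), $\|u^a_\theta-\hat u\|_\infty\le(C_1+1)r/b$. The initial state and the multiplier in $T(\theta)$ are

$$\hat x(0)-\frac{p(0)+l_{x(0)}(q,\alpha)}b\qquad\text{and}\qquad\Pi_A\big(\hat\alpha+\varphi(q)/b\big).$$

They are within $Cr/b$ of $\hat x(0)$ and $\hat\alpha$, respectively. Since $H_p=f$ does not depend on $p$, Gronwall's inequality gives $\|x-\hat x\|_\infty\le Cr/b$. Applied backward to the second component of (20), it then gives $\|p-\hat p\|_\infty\le Cr/b$. Thus $r\le C_2r/b$, where $C_2$ depends only on bounds for the original data within distance one of $\hat s$. This contradicts the choice of $b$.

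By the Leray-Schauder principle, $\tilde T$ has a fixed point. The corresponding $s$ satisfies $\|s-\hat s\|\le\varrho$ and $\operatorname{dist}(0,\tilde F(s))\le\varepsilon'$, which proves (a). In case (b), $0\in\tilde F(s)$. Hence $\operatorname{dist}(0,F(s))\le\varepsilon$, and (3) gives the estimate. □

PROOF OF THEOREM 3 *Sufficiency of (E).* Take $\varrho$ and $\varepsilon$ small, and consider a $(\varrho,\varepsilon)$-perturbation that is of class $C^2$ in $u$ and satisfies

$$|\tilde H_{uu}-R(t)|\le\Delta/2 \tag{21}$$

for arguments within $\varrho$ of the reference values. This includes the perturbations representing $z\in F(s)$.

Let $u$ be a local minimizer as in Theorem 4(b), with support $J\ne\emptyset$. Since $\tilde H_{u_i}=0$ for $i\in J$ and $u_i=0$ for $i\notin J$, we have $J\in\mathcal J_\Delta(t)$. The matrix $(\tilde H_{uu})_{JJ}$ is positive semidefinite at $u$, so $\mu_J(t)\ge-\Delta/2$. Condition (E) then forces $\mu_J(t)\ge\Delta$.

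By (21), $\tilde H(t,x,p,\cdot)$ is strictly convex on the points of the ball that have support $J$. There is therefore at most one local minimizer with each support, and all of them are strict. Theorem 4(b) gives local solvability.

*Necessity of (E): the construction.* Suppose that (E) fails, and put $\varepsilon_\nu=\exp(-\nu^2)$. For each $\nu\ge1$ there are an index set $J_\nu$ and a set $E_\nu\subset[0,1]$ of positive measure on which $J_\nu\in\mathcal J_{\varepsilon_\nu}(t)$ and $|\mu_{J_\nu}(t)|<\varepsilon_\nu$.

On $E_\nu$, choose a measurable unit eigenvector $e_\nu(t)$ for $\mu_{J_\nu}(t)$, extended by zero outside $J_\nu$. Let $w_\nu(t)$ have components $\hat u_i(t)+2\varepsilon_\nu$ for $i\in J_\nu$, and zero otherwise. Define

$$\begin{aligned}
Q(t,u)&=\langle\hat\lambda,u\rangle+\tfrac12\langle R(u-\hat u),u-\hat u\rangle,\\
Q_\nu(t,u)&=\sum_{i\notin J_\nu}(\hat\lambda_i+\sqrt{\varepsilon_\nu})u_i+\tfrac12\big\langle(R-\mu_{J_\nu}\mathrm{Id})(u-w_\nu),u-w_\nu\big\rangle,\\
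\sigma_\nu(t,u)&=\langle e_\nu,u-w_\nu\rangle/\varepsilon_\nu,\qquad\tau_\nu(t)=\varepsilon_\nu^3\operatorname{meas}(E_\nu\cap[0,t]).
\end{aligned}$$

On $E_\nu$, the polynomial $Q_\nu-Q$ has coefficients of order $O(\sqrt{\varepsilon_\nu})$.

Take $\vartheta\in C_c^\infty((3/4,3/2))$ with $\vartheta(1)=1$, and put $\omega_\nu(t,x_0)=1_{E_\nu}(t)\vartheta(2^\nu x_0)$. Let $h(y)=e^{-1/y}$ for $y>0$, and let $\psi$ be as in Lemma 2. Extend both by zero to $y\le0$. The state is $(x_0,x_1,x_2,y)$, its initial value is zero, and $\varphi_0=0$. The dynamics and the running cost are

$$\dot x_0=0,\qquad(\dot x_1,\dot x_2,\dot y)=\sum_\nu\omega_\nu\,\varepsilon_\nu^3\,\big(\sigma_\nu,\ \sigma_\nu^2-\tfrac12,\ x_1^2+x_2^2\big), \tag{22}$$

$$L=Q+\sum_\nu\omega_\nu\Big[Q_\nu-Q+\varepsilon_\nu h(y)\,\big|u-w_\nu-\varepsilon_\nu\psi(\tau_\nu(t),y)e_\nu\big|^2\Big]. \tag{23}$$

The factor $h$ absorbs the growth of the derivatives of $\psi$ as $y\downarrow0$. Moreover, $2^{N\nu}\sqrt{\varepsilon_\nu}\to0$ for every $N$. Hence the data are of class $C^\infty$ in the state and control, with bounds uniform in $t$, and both sums vanish to infinite order at $x_0=0$. For constant Legendre data we can take $E_\nu=[0,1]$ and constant $e_\nu$, and the data are then smooth in $t$ as well.

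The point $\hat s=(0,0,\hat u,0)$ solves the optimality system and has the prescribed Legendre data. Assumption 1 holds because the terminal state is free. Also, $\Omega=\int\langle Rv,v\rangle\,dt$. Assumption 3, applied to small multiples of $v\in K(t)$, gives $\langle Rv,v\rangle\ge c_0|v|^2$. Thus Assumption 2 holds.

Change the initial value of $x_0$ to $2^{-\nu}$. We show that, for large $\nu$, the perturbed system has no solution within distance $\min\{1,\delta_0\}$ of $\hat s$. Suppose that it has one. Only the $\nu$-th terms in (22)–(23) are active, and we drop the index $\nu$. Let $p=(p_1,p_2,p_3)$ be the adjoint variables of $(x_1,x_2,y)$. Then $p(1)=0$, and the derivatives of these six functions vanish a.e. outside $E$.

*Necessity of (E): the control.* Put $u^*=w+\varepsilon\psi(\tau,y)e$, which belongs to $U$. For a.e. $t\in E$,

$$H_u=\nabla Q_\nu(u)+2\varepsilon h(y)(u-u^*)+O(\varepsilon|p|),\qquad\langle H_u,u-u'\rangle\le0\ \text{ for all }u'\in U. \tag{24}$$

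Here and up to (25), constants do not depend on $\nu$.

First take $u'=w$. The vector $H_u$ differs by $O(\varepsilon)$ from $\nabla Q(u)+\sqrt\varepsilon\,1_{J^c}$, and $\langle1_{J^c},u-w\rangle\ge0$. Also, $|w-\hat u|\le C\varepsilon$ and $\langle\hat\lambda,w\rangle\le C\varepsilon^2$. Assumption 3 gives

$$c_0|u-\hat u|^2\le C\varepsilon|u-\hat u|+C\varepsilon^2 .$$

Therefore $d:=u-u^*$ and $u-w$ are both $O(\varepsilon)$.

Next take $u'=u^*$. The matrix $R_{JJ}-\mu_J\mathrm{Id}$ is positive semidefinite and annihilates $e$. Since $u-w=d+\varepsilon\psi e$, the $JJ$ block contributes a nonnegative amount to $\langle\nabla Q_\nu(u),d\rangle$. Each remaining term contains a factor $d_i=u_i\ge0$ with $i\notin J$. Thus, for large $\nu$,

$$\langle\nabla Q_\nu(u),d\rangle\ge(\sqrt\varepsilon-C\varepsilon)\sum_{i\notin J}u_i\ge0 .$$

Now (24) gives

$$h(y)|d|\le C|p|\quad\text{a.e. on }E. \tag{25}$$

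*Necessity of (E): the contradiction.* Let $t_0=\max\{t:\tau(t)=0\}<1$. The function $y$ is nondecreasing, and $y(t_0)=0$. We claim that

$$y(t)>0\quad\text{for all }t>t_0. \tag{26}$$

Otherwise $x_1=x_2=0$ a.e. on a set $E\cap[0,t]$ of positive measure. Their derivatives then vanish a.e. on that set. By (22), this gives both $\sigma=0$ and $\sigma^2=1/2$, which is impossible.

On $E$, the adjoint equations are

$$-\dot p_i=2\varepsilon^3x_ip_3\quad(i=1,2),\qquad-\dot p_3=\varepsilon h'(y)|d|^2-2\varepsilon^2h(y)\psi_y\langle e,d\rangle .$$

For any $t_1>t_0$, the function $y$ is bounded away from zero on $[t_1,1]$. Hence (25) implies $|\dot p|\le C(t_1)|p|$ there. Since $p(1)=0$, we get $p=0$ on $(t_0,1]$. By (25) again, $d=0$, so $\sigma=\psi(\tau,y)$ a.e. on $E$.

With $\Psi$ from Lemma 2, it follows that

$$\frac{d}{dt}\big[(x_1,x_2)-\Psi(\tau(t),y)\big]=-\Psi_y\,\dot y\quad\text{a.e. on }(t_0,1].$$

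The bracket tends to zero as $t\downarrow t_0$, and $\dot y\ge0$. Lemma 2 gives $|(x_1,x_2)|\le Cy$, and hence $\dot y\le Cy^2$. Since $y(t_0)=0$, Gronwall's inequality yields $y\equiv0$, contrary to (26). □

## 6. Generic problems and Newton's method

Theorem 3 concerns all problems with given Legendre data. For an individual problem, (E) is not necessary. When the data are also smooth in time, almost every choice of higher-order terms gives solvability.

**Theorem 5** *Let Assumptions 1–3 hold, and let $f$ and $L$ be of class $C^2$ in $(t,x,u)$. Put $N=2n+2m+3$, and let $\mathcal P$ be the space spanned by the monomials on $\mathbb R^m$ of degrees $3,\dots,2N+2$. For Lebesgue almost every $P\in\mathcal P$, the optimality mapping of the problem with running cost $L+P(u-\hat u(t))$ is SMSr and locally solvable at $\hat s$.*

PROOF The added term changes neither $\hat s$ nor Assumptions 1–3. Consider the functions

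$$h(u)=H(t,x,p,u)-\langle\rho,u\rangle+P(u-w),$$

which depend on $P$ and on the $N-2$ real parameters $(t,x,p,\rho,w)$, with $0<t<1$.

Fix a nonempty support $J$, and take distinct points $u^1,\dots,u^N\ne w$ with that support. Impose the $N|J|+N-1$ equations

$$\nabla_Jh(u^i)=0\quad(1\le i\le N),\qquad h(u^i)=h(u^1)\quad(2\le i\le N).$$

By Hermite interpolation, polynomials in $\mathcal P$ realize arbitrary values and gradients at the $N$ distinct nonzero points $u^i-w$. The equations therefore define a $C^1$ manifold of dimension $\dim\mathcal P-1$ in the space of all variables. Its projection to $\mathcal P$ has measure zero.

A non-strict local minimizer would produce infinitely many local minimizers with the same value and the same support. Thus, for almost every $P$, all local minimizers are strict for all parameter values. Proposition 2 and Theorem 4(b) complete the proof. □

We turn to Newton's method. Given an iterate $\bar s$, let $\bar H$ and $\bar l$ be the second-order Taylor polynomials of $H$ and $l$ at $\bar s$, in the variables $(x,p,u)$ and $(q,\alpha)$. For $\sigma\ge0$, let $F_{\bar s,\sigma}$ be the mapping (13) formed with $\bar H+\frac\sigma2|u-\bar u(t)|^2$ and $\bar l$. For $\sigma=0$, the inclusion $0\in F_{\bar s,\sigma}(s)$ is the Newton step, that is, the optimality system of the subproblem of sequential quadratic programming.

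**Theorem 6** *Let Assumptions 1–3 hold, and let the second derivatives of the data in $(x,u)$ and $q$ be locally Lipschitz, uniformly in $t$. For every $M>0$ there are $\delta,C>0$ with the following property. If $0<\|\bar s-\hat s\|\le\delta$, then for all but countably many $\sigma\in[0,M\|\bar s-\hat s\|]$ the inclusion $0\in F_{\bar s,\sigma}(s)$ has a solution within $\delta$ of $\hat s$. Every such solution satisfies*

$$\|s-\hat s\|\le C\|\bar s-\hat s\|^2 .$$

*If (E) holds, there are no exceptional values of $\sigma$. In particular, the unmodified Newton iteration can then be continued indefinitely in a neighborhood of $\hat s$, and it converges quadratically.*

PROOF Put $\varrho=\|\bar s-\hat s\|$. The data of $F_{\bar s,\sigma}$ form a $(\varrho,C\varrho^2)$-perturbation, and $C\varrho^2\le\gamma\varrho$ for small $\delta$.

The ordered eigenvalues of the principal submatrices of $\bar H_{uu}$ are finitely many measurable functions of $t$. Each takes at most countably many values on sets of positive measure. For all but countably many $\sigma$, every principal submatrix of $\bar H_{uu}+\sigma\mathrm{Id}$ is therefore invertible for a.e. $t$. The quadratic Hamiltonian then has at most one stationary point with each support, and Theorem 4(b) gives a solution. Under (E), inequality (21) holds for every admissible $\sigma$ when $\delta$ is small, so the sufficiency argument in Theorem 3 applies without exceptions.

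Finally, let $s$ be any solution within $\delta$ of $\hat s$. Taylor's formula and Proposition 2 give

$$\|s-\hat s\|\le C\big(\|s-\bar s\|^2+\sigma\|s-\bar s\|\big)\le C\big(\|s-\hat s\|^2+\varrho^2\big).$$

For small $\delta$, the first term on the right can be absorbed in the left-hand side. □

**Remark 2** By Theorem 4(a), Assumptions 1–3 alone make the image of every neighborhood of $\hat s$ dense in a neighborhood of zero. The failure in (22)–(23) is thus a failure of closedness of these images. That example uses functions that vanish to infinite order. We do not know whether local solvability can fail under Assumptions 1–3 for analytic, or even linear-quadratic, control problems.
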